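\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\mat}[1]{\underline{\mathbf{#1}}}
\newcommand{\Wh}{\underline{\hat{\mathbf{W}}}}
\newcommand{\Xq}{\underline{\hat{\mathbf{X}}}}
\newcommand{\dom}[1]{\mathcal{#1}}
\newcommand{\expec}[1]{\mathrm{E}\{#1\}}

\title{Relative Information Loss in the PCA:\\ A Proof by Counting Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geiger and Kubin showed that a piecewise submersion destroys a fraction of the
input information equal to the expected fraction of dimensions it removes,
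provided the input has a density and its integer part has finite entropy. We
prove this theorem directly from the definition, by counting quantization
cells. The proof uses no result on information dimension and no integration on
manifolds. Under the same assumptions on the input, the loss in principal
component analysis (PCA) with the sample covariance matrix follows from the
rank of a block triangular Jacobian. This includes non-Gaussian data and
singular sample covariance matrices.
\end{abstract}

\section{Introduction}\label{sec:intro}
Principal component analysis (PCA) rotates data into the eigenbasis of a
covariance matrix, often in order to discard some of the new coordinates. For
continuously distributed data, every discarded coordinate carries infinitely
many bits. Geiger and Kubin~\cite{GK12} therefore asked which \emph{fraction}
of the input information is lost. Their general answer~\cite[Thm.~2]{GK12}
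concerns an $N$-dimensional random variable (RV) $\X$ with a density and finite
information dimension. If a system acts on each piece $\dom{X}_i$ of its domain
as a submersion to an $n_i$-dimensional manifold, then this fraction is
\begin{equation}\label{eq:main}
 l(\X\to\Y)=\sum_i P_\X(\dom{X}_i)\frac{N-n_i}{N}.
\end{equation}
In~\cite{GK12} the images of the pieces are assumed to be disjoint; the later
version~\cite[Prop.~14]{GK13} omits this assumption.

The proof in~\cite{GK12} is short in print, but it rests on three facts about
R\'enyi's information dimension~\cite{Renyi}. First, the relative loss is the
average dimension of the conditional distributions of $\X$ given $\Y=\y$,
divided by the dimension of $\X$ (\cite[Thm.~1]{GK12}; see
also~\cite[Lem.~2]{GKoch}). Second, $\X$ has dimension $N$. Third, almost every
conditional distribution has the dimension of the manifold which carries it.
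The third fact is used without proof and contains the difficulty. The usual
justification is to obtain a conditional density from the coarea formula, and
then to compute the information dimension of a density on a manifold. R\'enyi
only asserted the result of the latter computation; Vigneaux~\cite{Vigneaux}
treats it for rectifiable measures under a regularity condition.

In the present work we prove~\eqref{eq:main} without any of these three facts.
Let the input be quantized with step size $1/k$, and put $d=N-n_i$. Locally,
the preimage of an output value meets only $O(k^d)$ cells, so cells with
conditional probability far below $k^{-d}$ are rarely hit. Cells with
conditional probability far above $k^{-d}$ are so few that they fill a
vanishing part of each preimage. By Fubini's theorem they are rarely hit, too.
The cell of the input therefore has conditional probability about $k^{-d}$, and
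taking logarithms gives~\eqref{eq:main}.

The tools are classical. The two counting bounds are those of
information-spectrum source coding~\cite[Ch.~1]{Han}. Passing from the spectrum
to the entropy by uniform integrability is also standard there
(cf.~\cite{KW} for sources with side information), and obtaining a dimension
from pointwise scaling exponents is familiar from Young~\cite{Young}. Our
contribution is to combine these bounds with Fubini's theorem so that the
conditional distributions never have to be identified.

Section~\ref{sec:review} contains the definitions and the counting bounds, and
Section~\ref{sec:main} the proof of~\eqref{eq:main}. After two examples in
Section~\ref{sec:toy}, we treat the PCA with the population covariance matrix
in Section~\ref{sec:pop} and with the sample covariance matrix in
Section~\ref{sec:sample}. Section~\ref{sec:disc} compares the argument with
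other approaches.

\section{Relative Information Loss -- Definition and Two Counting Bounds}
\label{sec:review}
Let $\X$ take values in $\mathbb{R}^N$, and let $\Y=\g(\X)$ for a Borel
function $\g$ from $\mathbb{R}^N$ to some Euclidean space. We write $\mu^N$ for
the Lebesgue measure and $\hat\X_k=\lfloor k\X\rfloor/k$ for the element-wise
quantization with integer resolution $k$.

\begin{definition}[Relative Information Loss~\cite{GK12}]
Whenever the limit exists, we set
\begin{equation}\label{eq:def}
 l(\X\to\Y)=\lim_{k\to\infty}\frac{H(\hat\X_k|\Y)}{H(\hat\X_k)}.
\end{equation}
\end{definition}

We will assume $H(\hat\X_1)<\infty$. Since $\hat\X_1$ is a function of
$\hat\X_k$, every denominator in~\eqref{eq:def} would otherwise be infinite. In
particular, this assumption follows from the standing assumption
of~\cite{GK12} that the information dimension
$d(\X)=\lim_k H(\hat\X_k)/\log k$ is finite.

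Fix $k\ge2$. A \emph{cell} is one of the half-open cubes of side $1/k$ on which
the quantizer is constant, and $Q_k(\x)$ is the cell containing $\x$. Let
$P_\y$ be a regular conditional distribution of $\X$ given $\Y=\y$. It is a
probability measure for every $\y$, and it is concentrated on the preimage
$\g^{-1}[\y]$ for $P_\Y$-almost every $\y$. Define
\begin{equation}
 \tau_k(\x)=\frac{-\log P_{\g(\x)}(Q_k(\x))}{\log k},\qquad T_k=\tau_k(\X).
\end{equation}
Then $\tau_k$ is a Borel function with values in $[0,\infty]$, and by the
definition of conditional entropy
\begin{equation}\label{eq:mean}
 \frac{H(\hat\X_k|\Y)}{\log k}=\expec{T_k}=\int_0^\infty\Pr(T_k>t)\,dt.
\end{equation}

\begin{lem}[Counting Bounds]\label{lem:count}
Let $t\ge0$.
\begin{itemize}
\item[(a)] For every $\y$, the set $\{\x\in\g^{-1}[\y]:\tau_k(\x)\le t\}$ meets
at most $k^t$ cells.
\item[(b)] If $B$ is a Borel set such that $B\cap\g^{-1}[\y]$ meets at most $m$
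cells for every $\y$, then
\[
 \Pr(\X\in B,\ T_k>t)\le mk^{-t}.
\]
\end{itemize}
\end{lem}

\begin{IEEEproof}
Each of the cells in (a) has $P_\y$-probability at least $k^{-t}$. Given
$\Y=\y$, the event in (b) confines $\X$ to at most $m$ cells, each of
$P_\y$-probability less than $k^{-t}$.
\end{IEEEproof}

\section{Relative Information Loss for Piecewise Submersions}\label{sec:main}
Recall that a \emph{submersion} is a map whose derivative is surjective at
every point. A constant map is a submersion to a zero-dimensional manifold.

\begin{thm}\label{thm:main}
Let $P_\X\ll\mu^N$ and $H(\hat\X_1)<\infty$. Let $\{\dom{X}_i\}$ be finitely or
countably many disjoint open subsets of $\mathbb{R}^N$ with
$\sum_iP_\X(\dom{X}_i)=1$. Suppose that each $\g|_{\dom{X}_i}$ is a
$\mathcal{C}^1$ submersion to an $n_i$-dimensional submanifold $\dom{Y}_i$ of
the output space. Then
\begin{equation}\label{eq:rate}
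 \lim_{k\to\infty}\frac{H(\hat\X_k|\Y)}{\log k}
 =\sum_iP_\X(\dom{X}_i)(N-n_i),
\end{equation}
and the relative information loss exists and is given by~\eqref{eq:main}.
\end{thm}

This contains~\cite[Thm.~2]{GK12}: a smooth $N$-dimensional submanifold of
$\mathbb{R}^N$ is open, apart from a possible boundary, which is a null set.
The $\dom{Y}_i$ may overlap, and no information dimension is assumed to exist.

\begin{IEEEproof}
Appending $\lfloor\X\rfloor$ to the output changes $H(\hat\X_k|\Y)$ by at most
$H(\hat\X_1)$, and it preserves the hypotheses once the $\dom{X}_i$ are cut
along the integer grid. To prove~\eqref{eq:rate}, we may thus assume that every
preimage meets at most $k^N$ cells. Lemma~\ref{lem:count}(b) then gives, for
all $k\ge2$,
\begin{equation}\label{eq:dom}
 \Pr(T_k>t)\le\min\{1,2^{N-t}\}.
\end{equation}

Fix a point of $\dom{X}_i$ and put $d=N-n_i$. By the inverse function theorem,
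$d$ suitable coordinates of $\x$ and the $n_i$ coordinates of $\g(\x)$ in a
chart of $\dom{Y}_i$ together form a diffeomorphism near this point. We
restrict its inverse to a small closed cube and rescale. This yields a
bi-Lipschitz map
\[
 \phi\colon[0,1]^d\times[0,1]^{n_i}\to B
\]
onto a neighborhood $B\subseteq\dom{X}_i$ of the point, such that the nonempty
sets $B\cap\g^{-1}[\y]$ are exactly the \emph{slices}
$\phi([0,1]^d\times\{v\})$. The implied constants below depend only on $\phi$.

Let $t>d$. Dividing $[0,1]^d$ into cubes of side $1/k$ shows that each slice is
a union of $k^d$ sets of diameter $O(1/k)$. It therefore meets $O(k^d)$ cells,
and Lemma~\ref{lem:count}(b) gives
\begin{equation}\label{eq:upper}
 \Pr(\X\in B,\ T_k>t)=O(k^{d-t})\to0.
\end{equation}

Let $0\le t<d$, and put $E_k=\{\x\in B:\tau_k(\x)\le t\}$. By
Lemma~\ref{lem:count}(a), the part of $E_k$ in any one slice meets at most
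$k^t$ cells. Since $\phi^{-1}$ is Lipschitz, each section
$\{u:\phi(u,v)\in E_k\}$ is covered by at most $k^t$ sets of diameter $O(1/k)$,
and so has $\mu^d$-measure $O(k^{t-d})$. By Fubini's theorem, and since $\phi$
is Lipschitz, $\mu^N(E_k)=O(k^{t-d})\to0$. As $\X$ has a density,
\begin{equation}\label{eq:lower}
 \Pr(\X\in B,\ T_k\le t)=P_\X(E_k)\to0.
\end{equation}

Let $D$ be the RV which equals $N-n_i$ when $\X\in\dom{X}_i$. Countably many
neighborhoods $B$ cover $\bigcup_i\dom{X}_i$, so finitely many of them carry
all but an arbitrarily small probability. Hence~\eqref{eq:upper}
and~\eqref{eq:lower} show that $T_k\to D$ in probability. In particular,
$\Pr(T_k>t)\to\Pr(D>t)$ for non-integer $t$. By~\eqref{eq:dom} and dominated
convergence, the integral in~\eqref{eq:mean} tends to $\expec{D}$. This
is~\eqref{eq:rate}.

Finally, \eqref{eq:rate} for a constant function reads
$H(\hat\X_k)/\log k\to N$. Dividing the two limits gives~\eqref{eq:main}.
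\end{IEEEproof}

\section{Two Examples for Dimensionality Reduction}\label{sec:toy}
Let $\X=[X_1,X_2]$ have a density, let $H(\hat\X_1)<\infty$, and consider the
rectified maximum
\begin{equation}
 Y=\max\{X_1,X_2,0\}.
\end{equation}
On the open negative quadrant the function is constant. Up to a null set, the
rest of the plane consists of two open sets on which it is a coordinate
projection, both with image $(0,\infty)$. Theorem~\ref{thm:main} gives
\begin{equation}
 l(\X\to Y)=\tfrac12+\tfrac12\Pr(X_1<0,\ X_2<0).
\end{equation}
The overlap of the images needs no separate treatment, because
Lemma~\ref{lem:count} holds however much mass $P_\y$ puts outside $B$.

The second example shows that knowing the preimages to be smooth manifolds is
not enough. Katok's example, presented by Milnor~\cite{Milnor}, is a continuous
family of disjoint analytic curves filling the unit square, together with a set
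of full area which meets each curve at most once. Let $\X$ be uniform on the
square, and let $Y$ be the parameter of the curve through $\X$. Every preimage
is a smooth curve. Yet $Y$ determines $\X$ almost surely, so the relative loss
is $0$ and not $\frac12$. A proof of~\eqref{eq:main} must thus use how the
preimages fit together. In our proof this is the Fubini step leading
to~\eqref{eq:lower}.

\section{The PCA for a Known Covariance Matrix}\label{sec:pop}
If the population covariance matrix is known, the PCA multiplies the input by a
fixed orthogonal matrix $\mat{W}^T$. We recover the result
of~\cite[Sec.~V]{GK12}:

\begin{cor}\label{cor:pop}
Let $P_\X\ll\mu^N$ and $H(\hat\X_1)<\infty$, and let $\Y_M$ consist of $M$
fixed coordinates of $\mat{W}^T\X$. Then
\begin{equation}
 l(\X\to\Y_M)=\frac{N-M}{N}.
\end{equation}
\end{cor}

\begin{IEEEproof}
A linear surjection onto $\mathbb{R}^M$ is a submersion, so
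Theorem~\ref{thm:main} applies with a single piece.
\end{IEEEproof}

\section{The PCA for an Estimated Covariance Matrix}\label{sec:sample}
Now the input is an $N\times n$ matrix $\mat{X}$, whose columns
$\X_1,\dots,\X_n$ are the samples. The output is
\begin{equation}\label{eq:pca}
 \mat{Y}=\Wh^T\mat{X},
\end{equation}
where the columns of the orthogonal matrix $\Wh$ are eigenvectors of the sample
covariance matrix $\frac1n\mat{X}\,\mat{X}^T$. They may be chosen and ordered
by any Borel function of $\mat{X}$. The matrix $\Wh$ is not part of the output.

In~\cite[Sec.~VI]{GK12}, the loss is derived for independent Gaussian samples
and $n\ge N$. The derivation uses the Wishart density, the density of the
eigenvalues, and the conditional distribution of $\Wh$. The extension to other
densities and the formula for $n<N$ are conjectured there. We treat all these
cases together, using the classical duality between the PCA and the Gram matrix
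of the samples (cf.~\cite{Gower}).

\begin{thm}\label{thm:pca}
Let $P_{\mat{X}}\ll\mu^{nN}$ and $H(\Xq_1)<\infty$, and let $\mat{Y}$ be as
in~\eqref{eq:pca}. Then
\begin{equation}\label{eq:pcaloss}
 l(\mat{X}\to\mat{Y})=
 \begin{cases}
  \dfrac{N-1}{2n}, & n\ge N,\\[2ex]
  \dfrac{2N-n-1}{2N}, & n<N.
 \end{cases}
\end{equation}
\end{thm}

\begin{IEEEproof}
Put $r=\min\{n,N\}$ and $\mat{G}=\mat{X}^T\mat{X}$. Consider the leading
$r\times r$ minor of $\mat{X}$, and the discriminant of the characteristic
polynomial of whichever of $\mat{X}\,\mat{X}^T$ and $\mat{G}$ has size
$r\times r$. Both are polynomials in $\mat{X}$, and neither vanishes at the
rectangular diagonal matrix with entries $1,\dots,r$. Since the zeros of a
nonzero polynomial form a null set, the open set $\dom{U}$ on which neither
vanishes has probability one. On $\dom{U}$, the columns $\X_1,\dots,\X_r$ are
linearly independent and the nonzero eigenvalues of $\mat{G}$ are simple.

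We first replace $\mat{Y}$ by $\mat{G}$. On the one hand,
$\mat{G}=\mat{Y}^T\mat{Y}$ is a function of $\mat{Y}$. On the other hand,
$\mat{Y}\,\mat{Y}^T$ is diagonal and
$\mat{G}\,\mat{Y}^T=\mat{Y}^T(\mat{Y}\,\mat{Y}^T)$. Thus each nonzero row of
$\mat{Y}$ is an eigenvector of $\mat{G}$ whose squared norm equals its
eigenvalue. Given $\mat{G}$, this leaves at most $2r+1$ possibilities for each
row, so
\[
 0\le H(\Xq_k|\mat{G})-H(\Xq_k|\mat{Y})\le N\log(2r+1).
\]
As $H(\Xq_k)\to\infty$, this difference does not affect~\eqref{eq:def}.

Next, let $\gamma(\mat{X})$ be the list of the inner products
\begin{equation}
 \X_i^T\X_j,\qquad 1\le j\le n,\quad 1\le i\le\min\{j,N\}.
\end{equation}
On $\dom{U}$, this list and $\mat{G}$ determine each other. For $n\le N$ this
holds because $\mat{G}$ is symmetric. For $n>N$, the matrix
$\mat{A}=[\X_1,\dots,\X_N]$ is invertible, the list determines
$\mat{A}^T\mat{X}$ and $\mat{A}^T\mat{A}$, and
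\[
 \mat{G}=(\mat{A}^T\mat{X})^T(\mat{A}^T\mat{A})^{-1}(\mat{A}^T\mat{X}).
\]

Group the entries of $\gamma$ by $j$. The $j$-th group depends only on
$\X_1,\dots,\X_j$, so the Jacobian of $\gamma$ is block triangular. Its $j$-th
diagonal block has the rows $\X_i^T$, $i\le\min\{j,N\}$, with a factor $2$ if
$i=j$. These rows are linearly independent on $\dom{U}$. Hence $\gamma$ is a
submersion from $\dom{U}$ to a space of dimension $\sum_j\min\{j,N\}$, and
Theorem~\ref{thm:main} yields
\begin{equation}\label{eq:sum}
 l(\mat{X}\to\mat{Y})=\frac1{nN}\sum_{j=1}^{r}(N-j)=\frac{r(2N-r-1)}{2nN}.
\end{equation}
Setting $r=N$ and $r=n$ gives the two cases of~\eqref{eq:pcaloss}.
\end{IEEEproof}

The sum in~\eqref{eq:sum} can be read sample by sample: once the output and the
earlier samples are known, the $j$-th sample has $N-j$ free dimensions left if
$j<N$, and none otherwise. For $N\ge2$ the loss is positive, so
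$H(\Xq_k|\mat{Y})\to\infty$. The absolute information loss
$H(\mat{X}|\mat{Y})\ge H(\Xq_k|\mat{Y})$ is then infinite, as observed
in~\cite{GK12}.

\section{Discussion}\label{sec:disc}
The simplification comes from working with the RV $T_k$ instead of its mean.
Entropies are not additive when a distribution is split into pieces, so
localizing them requires mixture inequalities and control of the remainder.
Convergence in probability, in contrast, can be checked in one neighborhood at
a time, and the mean is taken only once. The density enters only through the
fact that sets of small volume have small probability. It need not be bounded,
and no differential entropy has to be finite. R\'enyi's result $d(\X)=N$, an
input to the earlier proof, is here the special case of a constant function.

Another route to~\eqref{eq:main} goes through the dimension of the output. For
Lipschitz functions, \cite[Prop.~4]{GK13} gives $l(\X\to\Y)=1-d(\Y)/d(\X)$.
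Xiong et al.~\cite[Lem.~1]{Xiong} identify $d(\Y)$ with the rank of the
Jacobian for $\mathcal{C}^1$ maps of constant rank, given an input with a
density and an output with finite second moment. This route again combines
three results on information dimension. It also needs further localization to
reach Theorem~\ref{thm:main}, where $\g$ need not be Lipschitz, the rank varies
between pieces, and the output need not have any moments.

We have bypassed, and not simplified, the general identity
of~\cite[Thm.~1]{GK12} between relative loss and conditional dimension. That
identity also applies to singular inputs, for which~\eqref{eq:main} may fail.

\section{Conclusion}
We have derived the relative information loss of piecewise submersions from two
counting bounds, the inverse function theorem, and basic integration theory.
The input is only required to have a density and an integer part of finite
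entropy. Under these assumptions both forms of the PCA are instances of the
same theorem. With a known covariance matrix the submersion is linear, and with
an estimated one it is a list of inner products of the samples.

\end{document}
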